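\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,fullpage}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\def\RB{{\mathbb R}}
\def\EB{{\mathbb E}}
\def\PB{{\mathbb P}}
\def\AM{{\mathcal A}}
\def\RM{{\mathcal R}}
\def\1{{\bf 1}}
\def\TV{{\rm TV}}
\def\tr{{\rm tr}}

\begin{document}
\title{Stochastic Gradient Descent with Infinite Variance\\ Beyond the Stable Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When stochastic gradients have tail index $\alpha\in(1,2)$, the known limit theorems give stochastic gradient descent (SGD) with step size $\eta$ an error of order $\eta^{1-1/\alpha}$ and a stable limit. They rest on Lipschitz conditions that can fail when the heavy tails come from the inputs. We prove limit theorems for convex losses that need not be smooth or strongly convex, assuming regular variation at the optimum and one moment bound. The limit is the stationary law of a Markov process whose jumps depend on its state. We give a necessary and sufficient condition for this process to reduce to the usual L\'evy-driven equation. The condition fails for quantile and Huber regression with infinite variance covariates. There the error is of order $\sqrt\eta$ for every $\alpha$, and the limit law has tail index $2(\alpha-1)$, so it is neither Gaussian nor $\alpha$-stable. With suitable step sizes, plain SGD attains the minimax rate $n^{-1/\alpha}$ in these models, which is faster than $n^{-1/2}$. For logistic regression, Gaussian limits, stable limits and the new limits all occur.
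\end{abstract}

\section{Introduction}
Stochastic gradient descent goes back to \cite{RM} and is the standard method for problems of the form $\min_{\theta\in\RB^d}\EB[\ell(\theta,\xi)]$. Given i.i.d.\ samples $\xi_1,\xi_2,\dots$, step sizes $\eta_n$ and a deterministic starting point $\theta_0$, it computes
\begin{align}\label{eq:sgd}
\theta_{n+1}=\theta_n-\eta_nG(\theta_n,\xi_{n+1}),
\end{align}
where $G(\cdot,\xi)$ is a gradient or subgradient of $\ell(\cdot,\xi)$. For smooth, strongly convex problems with finite variance, the error $\theta_n-\theta^*$ has order $\sqrt{\eta_n}$ and is asymptotically Gaussian \cite{Pel}.

Gradients observed in practice can have much heavier tails \cite{Sim}. For gradients that are regularly varying with index $\alpha\in(1,2)$, Blanchet, Mijatovi\'c and Yang \cite{BMY} showed that the error has the larger order $\eta_n^{1-1/\alpha}$, up to a slowly varying factor. Its limit is the stationary law of the Ornstein-Uhlenbeck (OU) process
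\begin{align}\label{eq:ou}
dZ_t=-HZ_t\,dt-dS_t,
\end{align}
where $H$ is the Hessian at $\theta^*$ and $S$ is an $\alpha$-stable L\'evy process.

A central concern of \cite{BMY} is noise that depends on the parameter. Its theorems assume that $G(\cdot,\xi)$ has a deterministic Lipschitz constant, so a very large gradient is essentially the same vector at all nearby parameters. This describes heavy-tailed responses, but not heavy-tailed inputs. In quantile or logistic regression, a gradient of size $t$ typically comes from a covariate of size $t$, and it can change completely when $\theta$ moves by $1/t$. The Hessian may then be infinite, and there is no linear recursion to compare with. This paper finds the rate and the limit law of SGD in a setting that includes such problems.

\paragraph*{Related literature on limit theorems for SGD}
The first stable limit theorem for \eqref{eq:sgd} is the one-dimensional result of \cite{Kra}. Moment bounds and averaging are studied in \cite{Wang}. The theory of \cite{BMY} has since been extended to growing mini-batches \cite{GKS} and to confidence regions \cite{BGY}. Exact tail probabilities are obtained in \cite{LLWW}, where the Lipschitz condition is only required in $L^p$. In all of these works the limit comes from a linear recursion with additive noise.

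With finite variance, nonlinear diffusion limits appear in \cite{Ker} and, for flat minima, in \cite{ZMM}. Nonsmooth convex losses are treated in \cite{FB}. For offline M-estimators it has long been known that infinite variance regressors can give the rate $n^{-1/\alpha}$ \cite{DKL,DW}. We know of no such result for SGD.

\paragraph*{Technique overview}
Suppose that the gradient at $\theta^*$ has tail index $\alpha$ and that the mean gradient grows like $|\theta-\theta^*|^\gamma$ near $\theta^*$. Up to slowly varying factors, we show that the exact order of the error is
\begin{align*}
\eta^{(\alpha-1)/(\alpha-1+\gamma)}.
\end{align*}
Every limit law is the unique stationary law of a process with state-dependent jumps (Theorems~\ref{thm:const} and~\ref{thm:decay}). Theorem~\ref{thm:iff} determines exactly when the jumps do not depend on the state. The setting of \cite{BMY} has $\gamma=1$ and state-independent jumps.

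In robust regression with heavy-tailed covariates, the samples that create the noise also create the restoring force. This forces $\gamma=\alpha-1$, and the tail index cancels from the rate:
\begin{align*}
\eta_n^{-1/2}(\theta_n-\theta^*)\Rightarrow\pi,\qquad \pi(|z|>R)\asymp R^{-2(\alpha-1)}
\end{align*}
(Theorem~\ref{thm:reg}). Steeper step sizes give the optimal error $n^{-1/\alpha}$ (Theorem~\ref{thm:opt}). In these models, heavier tails make SGD more accurate.

The proofs do not linearize the recursion. We use convexity to bound the increments of the random gradient by those of its mean, in the spirit of \cite{Nie}. This makes the limiting generator a first-order perturbation of a stable generator, so the method of \cite{Kom,BJ} applies. Tightness comes from a moving barrier inequality, valid for arbitrary step sizes. The passage from trajectories to the last iterate follows the usual shifted-window argument, as in \cite{Pel,BMY}.

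Section~\ref{sec:pre} gives the assumptions. Sections~\ref{sec:const} and~\ref{sec:decay} treat constant and decaying step sizes, and Section~\ref{sec:app} treats regression models. All proofs are in Section~\ref{sec:proof}, and Section~\ref{sec:con} concludes.

\paragraph*{Notations}
We write $|\cdot|$ for the Euclidean norm, $u\cdot v$ for the inner product and $\|\cdot\|$ for the supremum norm. The relation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ is bounded away from $0$ and $\infty$. For measures on $\RB^d\setminus\{0\}$, $\overset{v}{\to}$ means convergence of the integrals of all bounded continuous functions that vanish near $0$. Processes converge in the Skorokhod $J_1$ topology. The positive constants $c,C$ may change from line to line.

\section{Preliminaries}\label{sec:pre}
We use Potter's bounds, Karamata's theorem and asymptotic inverses of regularly varying functions as in \cite[Section 1.5]{BGT}.

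\begin{assumption}[Convexity]\label{as:convex}
Each $\ell(\cdot,\xi):\RB^d\to\RB$ is convex, and $G(\theta,\xi)$ is a jointly measurable choice of subgradient. The mean $\bar G(\theta)=\EB G(\theta,\xi)$ exists for all $\theta$, and $\bar G(\theta^*)=0$.
\end{assumption}

\begin{assumption}[Noise at the optimum]\label{as:noise}
One of the following holds.
\begin{itemize}
\item[(a)] There are $\alpha\in(1,2)$ and a function $q$, regularly varying at infinity with index $-\alpha$, such that
\[
q(t)^{-1}\PB\big(G(\theta^*,\xi)/t\in\cdot\big)\overset{v}{\to}\nu_0,\qquad t\to\infty,
\]
where $\nu_0$ is not concentrated on a proper linear subspace. We then put $\Sigma=0$.
\item[(b)] $G(\theta^*,\xi)$ has a finite nonsingular covariance $\Sigma$. We then put $\alpha=2$, $q(t)=t^{-2}$ and $\nu_0=0$.
\end{itemize}
\end{assumption}

Case (b) allows infinite variance away from $\theta^*$, which happens in logistic regression. In both cases $S$ denotes the centered L\'evy process with Gaussian covariance $\Sigma$ and L\'evy measure $\nu_0$. It is strictly $\alpha$-stable.

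\begin{assumption}[Shape of the optimum]\label{as:shape}
There are a function $m$, regularly varying at $0$ with index $\gamma>0$, and a continuous $b:\RB^d\to\RB^d$ with $z\cdot b(z)>0$ for $z\ne0$, such that
\[
\bar G(\theta^*+rz)/m(r)\to b(z)\quad\text{locally uniformly as }r\to0.
\]
\end{assumption}

The function $b$ is homogeneous of degree $\gamma$. A positive definite Hessian corresponds to $m(r)=r$ and $b(z)=Hz$. Passing to asymptotically equivalent functions, we take $q$ and $m$ continuous and positive on $(0,\infty)$, with $m$ nondecreasing and constant on $[1,\infty)$.

Choose a continuous positive function $T$ and functions $a,h$ such that, as $r,\eta\to0$, we have $T(r)\to\infty$, $a(\eta)\to0$ and
\begin{align}\label{eq:scales}
T(r)q(T(r))\sim m(r),\qquad \frac{a(\eta)}{\eta}\sim T(a(\eta)),\qquad h(\eta)=q\Big(\frac{a(\eta)}\eta\Big)\sim\frac{\eta\,m(a(\eta))}{a(\eta)}.
\end{align}
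The functions $T,a,h$ are regularly varying at $0$, with respective indices
\[
-\frac{\gamma}{\alpha-1},\qquad\frac{\alpha-1}{\alpha-1+\gamma},\qquad\frac{\alpha\gamma}{\alpha-1+\gamma}.
\]
At distance $a(\eta)$ from $\theta^*$, the drift and the noise both need about $1/h(\eta)$ steps to move the iterate by $a(\eta)$. The gradients that do so in a single step have size $T(a(\eta))$.

\begin{assumption}[Moment bound]\label{as:mom}
There is $p\in(1,\alpha)$ such that, for every $R>0$ and some $C_R<\infty$,
\[
\sup_{|\theta-\theta^*|\le r}\EB|G(\theta,\xi)-G(\theta^*,\xi)|^p\le C_R\,m(r)T(r)^{p-1},\qquad 0<r\le R.
\]
\end{assumption}

For $p=1$ this bound is a consequence of convexity (see Lemma~\ref{lem:convex}). When $m(r)=r$, it is much weaker than Lipschitz continuity in $L^p$, which bounds the left side by $Cr^p$.

\begin{defn}[Limit kernel]
Define the rescaled gradient and its jump intensity on $\RB^d\setminus\{0\}$ by
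\[
g_\eta(z)=g_\eta(z,\xi)=\frac{\eta}{a(\eta)}G(\theta^*+a(\eta)z,\xi),\qquad \nu_\eta(z,\cdot)=\frac{\PB(g_\eta(z)\in\cdot)}{h(\eta)}.
\]
We write $\nu_\eta\to\nu$ along a sequence $\eta\to0$, and call $\nu$ a limit kernel, if $\nu_\eta(z,\cdot)\overset v\to\nu(z,\cdot)$ for every $z$.
\end{defn}

Put $\RM f(z,w)=f(z-w)-f(z)+w\cdot\nabla f(z)$. To a limit kernel we associate the operator
\begin{align}\label{eq:gen}
\AM f(z)=-b(z)\cdot\nabla f(z)+\tfrac12\tr(\Sigma\nabla^2f(z))+\int\RM f(z,w)\,\nu(z,dw).
\end{align}
A c\`adl\`ag process $Z$ solves the martingale problem for $\AM$ if $f(Z_t)-\int_0^t\AM f(Z_s)ds$ is a local martingale for all $f\in C_c^\infty(\RB^d)$.

\section{Constant step size}\label{sec:const}
In this section $\eta_n=\eta$, and we study the process
\[
Z^\eta_t=\big(\theta_{\lfloor t/h(\eta)\rfloor}-\theta^*\big)/a(\eta).
\]

\begin{theorem}\label{thm:const}
Under Assumptions~\ref{as:convex}--\ref{as:mom}, every sequence $\eta\to0$ has a subsequence along which $\nu_\eta$ converges. If $\nu_\eta\to\nu$ along a sequence, then:
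\begin{itemize}
\item[(a)] For each starting point $z$, the martingale problem for $\AM$ has a solution $Z$, unique in law, and $Z$ is Markov. If $Z_0^\eta\to z$, then $Z^\eta\Rightarrow Z$ along the sequence.
\item[(b)] $Z$ has a unique stationary law $\pi_\nu$. It is absolutely continuous and has full support. The transition kernel satisfies $\|P_t(z,\cdot)-\pi_\nu\|_{\TV}\to0$ as $t\to\infty$, locally uniformly in $z$.
\end{itemize}
\end{theorem}

Heavy-tailed SGD is commonly modeled as a gradient flow with additive L\'evy noise. The next theorem says exactly when that model is correct near the optimum.

\begin{theorem}\label{thm:iff}
Under Assumptions~\ref{as:convex}--\ref{as:mom}, the following are equivalent.
\begin{itemize}
\item[(a)] For every $z$, the process $Z^\eta$ started at $z$ converges, as $\eta\to0$, to a weak solution of
\begin{align}\label{eq:sde}
dZ_t=-b(Z_t)\,dt-dS_t.
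\end{align}
\item[(b)] For every $\varepsilon>0$, as $r\to0$,
\begin{align}\label{eq:crit}
\sup_{|\theta-\theta^*|\le r}\PB\big(|G(\theta,\xi)-G(\theta^*,\xi)|>\varepsilon T(r)\big)=o\big(q(T(r))\big).
\end{align}
\end{itemize}
In that case $\nu_\eta(z,\cdot)\overset v\to\nu_0$ for all $z$.
\end{theorem}

By Markov's inequality, \eqref{eq:crit} holds if the left side in Assumption~\ref{as:mom} is $o(m(r)T(r)^{p-1})$.

A finite Hessian alone does not imply \eqref{eq:crit}. Let $\alpha\in(1,2)$, let $\xi$ have density proportional to $|y|^{1/(\alpha-1)}$ on $[-1,1]$, and take
\[
\ell(\theta,\xi)=|\xi|^{-1/(\alpha-1)}|\theta-\xi|.
\]
The mean gradient is exactly linear on $[-1,1]$, and $G(0,\xi)$ is symmetric Pareto. All four assumptions hold, with $q(t)=t^{-\alpha}$, $m(r)=r$ and $T(r)=r^{-1/(\alpha-1)}$. But $|G(r,\xi)-G(0,\xi)|>T(r)$ on the event $\{0<\xi<r\}$, which has probability $q(T(r))/2$. So $Z^\eta$ does not converge to the OU process for all starting points.

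\section{Decaying step size}\label{sec:decay}
We now turn to the last iterate.

\begin{theorem}\label{thm:decay}
Let Assumptions~\ref{as:convex}--\ref{as:mom} hold, and let $\eta_n\sim cn^{-\rho}$ with
\begin{align}\label{eq:rho}
0<\rho\le1,\qquad \rho<\frac{\alpha-1+\gamma}{\alpha\gamma}.
\end{align}
Suppose that the unscaled sequence $(\theta_n)$ is tight. Then $(\theta_n-\theta^*)/a(\eta_n)$ is tight, and
\[
\frac{\theta_n-\theta^*}{a(\eta_n)}\Rightarrow\pi_\nu
\]
along every subsequence on which $\nu_{\eta_n}\to\nu$.
\end{theorem}

By Theorem~\ref{thm:const}, every limit point is therefore one of the laws $\pi_\nu$. These have densities, so $a(\eta_n)$ is the exact order of the error even when the kernels do not converge. The second condition in \eqref{eq:rho} is automatic when $\gamma<1$. Tightness of $(\theta_n)$ can be checked as follows.

\begin{proposition}\label{prop:stab}
Under the other hypotheses of Theorem~\ref{thm:decay}, $(\theta_n)$ is tight in each of these cases:
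\begin{itemize}
\item[(a)] $\sup_\theta\EB|G(\theta,\xi)|^p<\infty$;
\item[(b)] $(\theta-\theta^*)\cdot\bar G(\theta)\ge c|\theta-\theta^*|^2$ and $\EB|G(\theta,\xi)|^p\le C(1+|\theta|^p)$ for all $\theta$.
\end{itemize}
\end{proposition}

If $m(r)=r$, $b(z)=Hz$ and \eqref{eq:crit} holds, the limit is the stationary law of \eqref{eq:ou}. For convex losses with nondegenerate noise, this recovers \cite[Theorem 4.1]{BMY} without its Lipschitz, $p$-positive definiteness and Taylor remainder conditions.

\section{Applications}\label{sec:app}
Throughout this section the covariate $x\in\RB^d$ is regularly varying with index $\alpha\in(1,2)$. That is, $\PB(|x|>t)$ is regularly varying with index $-\alpha$, and
\begin{align}\label{eq:x}
\PB(x/t\in\cdot)/\PB(|x|>t)\overset v\to\mu.
\end{align}
We assume that $\mu$ is not concentrated on a proper linear subspace.

\subsection{Quantile and Robust Regression}
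\begin{assumption}\label{as:reg}
We have $\xi=(x,\zeta)$ with $\zeta$ independent of $x$, and
\[
G(\theta,\xi)=x\,\psi\big(x\cdot(\theta-\theta^*),\zeta\big).
\]
Here $\psi$ is bounded, measurable and nondecreasing in its first argument, and $\psi(0,\zeta)$ is not a.s.\ zero. The function $\bar\psi(u)=\EB\psi(u,\zeta)$ is Lipschitz, and $u\bar\psi(u)>0$ for $u\ne0$.
\end{assumption}

In the linear model $y=x\cdot\theta^*+\zeta$, quantile regression has $\psi(u,\zeta)=\1(\zeta\le u)-\tau$. The assumption holds if $\zeta$ has $\tau$-quantile $0$ and a bounded density that is positive near $0$. Huber regression has $\psi(u,\zeta)=\max(-1,\min(1,u-\zeta))$, and it suffices that $\zeta$ has a symmetric density that is positive near $0$.

\begin{theorem}\label{thm:reg}
Under Assumption~\ref{as:reg}, let $\eta_n\sim cn^{-\rho}$ with $c>0$ and $\rho\in(0,1]$. Then
\[
\eta_n^{-1/2}(\theta_n-\theta^*)\Rightarrow\pi,
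\]
where $\pi$ is the unique stationary law of the process with generator
\begin{align}\label{eq:reggen}
\AM f(z)=\int\EB\big[f\big(z-v\,\psi(v\cdot z,\zeta)\big)-f(z)\big]\,\mu(dv).
\end{align}
Moreover, $\pi(|z|>R)\asymp R^{-2(\alpha-1)}$ as $R\to\infty$.
\end{theorem}

The gradient at $\theta^*$ has tail index $\alpha$, yet the normalization involves neither $\alpha$ nor a slowly varying function. Since $2(\alpha-1)<\alpha$, the law $\pi$ has heavier tails than the noise. It has no mean when $\alpha\le3/2$. The generator \eqref{eq:reggen} describes SGD itself, run with unit step size on a Poisson stream of covariates with intensity $\mu$. The whole loss function survives in the limit.

With $\rho=1$ the error is of order $n^{-1/2}$. A different schedule does better.

\begin{theorem}\label{thm:opt}
Under Assumption~\ref{as:reg}, let $t_n$ satisfy $n\PB(|x|>t_n)\asymp1$, so that $t_n=n^{1/\alpha+o(1)}$.
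\begin{itemize}
\item[(a)] Run $n$ steps of \eqref{eq:sgd} with $\eta_k=(1+kt_n/n)^{-2}$, $0\le k<n$. Then $t_n(\theta_n-\theta^*)$ is tight, uniformly over $\theta_0-\theta^*$ in bounded sets.
\item[(b)] Suppose that $y=x\cdot\theta^*+\zeta$ and that $\zeta$ has a density with finite Fisher information for location. There is $\delta>0$ such that, for large $n$, every estimator $\hat\theta_n$ based on $n$ samples of $(x,y)$ satisfies
\[
\sup_{|\theta^*|\le1}\PB\big(t_n|\hat\theta_n-\theta^*|\ge\delta\big)\ge1/4.
\]
\end{itemize}
\end{theorem}

Part (a) uses no clipping, averaging or projection. It also requires no knowledge of $\alpha$. One may take for $t_n$ the largest norm among $n$ additional covariates, since the tail probability at this level is of order $1/n$ in probability.

\subsection{Logistic Regression}
Let $\sigma(u)=1/(1+e^{-u})$, and let $y\in\{0,1\}$ satisfy $\PB(y=1|x)=\sigma(x\cdot\theta^\circ)$. With a ridge coefficient $\lambda\ge0$, the gradient is
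\[
G(\theta,\xi)=x\,(\sigma(x\cdot\theta)-y)+\lambda\theta.
\]
Let $\theta^*$ minimize the population loss; it equals $\theta^\circ$ when $\lambda=0$. For $\theta^*\neq0$ put $H=\EB[\sigma'(x\cdot\theta^*)xx^\top]+\lambda I$.

\begin{theorem}\label{thm:log}
Suppose that $x$ has a density $\varrho$ with $\varrho(v)\le C\varrho(v')$ whenever $|v|=|v'|$. Let $\eta_n\sim cn^{-\rho}$ with $\rho\in(0,1)$.
\begin{itemize}
\item[(a)] If $\theta^\circ=0$, the conclusions of Theorem~\ref{thm:reg} hold with $\zeta=y$ and $\psi(u,y)=\sigma(u)-y$.
\item[(b)] If $\theta^\circ\ne0$ and $\theta^*$ is a positive multiple of $\theta^\circ$, then $\Sigma={\rm Cov}(G(\theta^*,\xi))$ is finite and
\[
\eta_n^{-1/2}(\theta_n-\theta^*)\Rightarrow\mathcal N(0,\Gamma),\qquad H\Gamma+\Gamma H=\Sigma.
\]
\item[(c)] In all other cases, if $\PB(|x|>a(\eta)/\eta)\sim\eta$, then
\[
(\theta_n-\theta^*)/a(\eta_n)\Rightarrow-\int_0^\infty e^{-Ht}dS_t.
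\]
The L\'evy measure of $S$ is the image of $\mu$ under $v\mapsto v\,[\1(v\cdot\theta^*>0)-\1(v\cdot\theta^\circ>0)]$, restricted to $\RB^d\setminus\{0\}$.
\end{itemize}
\end{theorem}

The density condition holds for all centered multivariate Student laws. The tail measure of the logistic gradient was computed in \cite[Theorem 5.2]{BMY}, and the Gaussian behavior in (b) was noted there for $d=1$. In case (a) that tail measure is nondegenerate, but inserting it into the stable limit theorem would give the wrong rate and the wrong law. The Lipschitz hypothesis of that theorem does not hold for this model.

\section{Proofs}\label{sec:proof}
Except in Section~\ref{sec:prooflog}, we translate so that $\theta^*=0$. We write $a=a(\eta)$ and $h=h(\eta)$. Estimates involving $a$ or $h$ are for sufficiently small $\eta$.

\subsection{Auxiliary Lemmas}
By \eqref{eq:scales} and Assumption~\ref{as:shape},
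\begin{align}\label{eq:b}
b_\eta(z):=h^{-1}\EB g_\eta(z)\to b(z)\quad\text{locally uniformly}.
\end{align}
Let $\Phi(u)=\min(u^2,u^p)$ for $u\ge0$. Then $\min(u,u^2)\le\Phi(u)$ and $\Phi(u+v)\le4\Phi(u)+4\Phi(v)$. Also $\EB U\le(\EB\Phi(U))^{1/2}+\EB\Phi(U)$ for any random variable $U\ge0$. Define
\[
Q(r,\eta)=\sup_{|\theta|\le r}\EB\,\Phi\big(\eta|G(\theta,\xi)|/r\big).
\]

\begin{lemma}\label{lem:convex}
Let $\varepsilon>0$, and let $v_1,\dots,v_{2d}$ be the coordinate vectors multiplied by $\pm2\sqrt d\,\varepsilon$. For all $z$ and all $|y|\le\varepsilon$,
\begin{align}\label{eq:convex}
|g_\eta(z+y)-g_\eta(z)|\le\varepsilon^{-1}\sum_iv_i\cdot\big(g_\eta(z+v_i)-g_\eta(z)\big),
\end{align}
and every summand is nonnegative. Consequently, for every $R$,
\begin{align}
&\sup_{|z|\le R}h^{-1}\EB|g_\eta(z)-g_\eta(0)|\le C_R,\label{eq:L1}\\
&\lim_{\varepsilon\to0}\limsup_{\eta\to0}\sup_{|z|\le R,\,|y|\le\varepsilon}h^{-1}\EB|g_\eta(z+y)-g_\eta(z)|=0.\label{eq:equi}
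\end{align}
\end{lemma}
\begin{proof}
The map $D(y)=g_\eta(z+y)-g_\eta(z)$ is a subgradient of a convex function $\varphi\ge0$ with $\varphi(0)=0$. The convex hull of the $v_i$ contains the ball of radius $2\varepsilon$. Hence, for a unit vector $e$ in the direction of $D(y)$,
\[
\varepsilon|D(y)|\le\varphi(y+\varepsilon e)-\varphi(y)\le\max_i\varphi(v_i).
\]
Since $0\le\varphi(v_i)\le v_i\cdot D(v_i)$, this proves \eqref{eq:convex}. Taking expectations gives
\[
h^{-1}\EB|D(y)|\le2\sqrt d\sum_i|b_\eta(z+v_i)-b_\eta(z)|.
\]
Both consequences follow from \eqref{eq:b} and the continuity of $b$.
\end{proof}

\begin{lemma}\label{lem:drift}
There is $c_0>0$ such that
\begin{align}\label{eq:drift}
\theta\cdot\bar G(\theta)\ge c_0|\theta|\,m(r)\quad\text{whenever }|\theta|\ge r/2>0.
\end{align}
Moreover, for every $R$,
\begin{align}\label{eq:Q}
Q(r,\eta)\le C_R\,\frac{\eta\,m(r)}r\Big(\frac{a(\eta)}r\Big)^{p-1},\qquad a(\eta)\le r\le R.
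\end{align}
\end{lemma}
\begin{proof}
By Assumption~\ref{as:shape}, $e\cdot\bar G(se)\ge c\,m(s)$ for all unit vectors $e$ and small $s$. The left side is nondecreasing in $s$ and $m$ is bounded, so this holds for all $s>0$ after decreasing $c$. Since $m(r)\le Cm(r/2)$, we get \eqref{eq:drift}.

Put $u=r/\eta$ and $T=T(r)$. The function $r/T(r)$ is regularly varying with index greater than one, and $\eta\sim a/T(a)$. Potter's bounds therefore give $T/u\le Ca/r\le C$. By Assumption~\ref{as:mom}, for $|\theta|\le r$,
\[
\EB\,\Phi\big(|G(\theta,\xi)-G(0,\xi)|/u\big)\le C\,\frac{m(r)}u\Big(\frac Tu\Big)^{p-1}.
\]
Next, $\EB\Phi(|G(0,\xi)|/u)\le Cq(u)$, by Karamata's theorem if $\alpha<2$ and trivially if $\alpha=2$. The function $uq(u)$ has index $1-\alpha<1-p$, so
\[
uq(u)\le C\,Tq(T)(T/u)^{p-1}\le C\,m(r)(T/u)^{p-1}.
\]
Adding the two bounds proves \eqref{eq:Q}.
\end{proof}

\begin{lemma}[Moving barrier]\label{lem:barrier}
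Let the step sizes be arbitrary positive numbers, and let $B_n>0$. Define $B_k$ for $k<n$ by
\begin{align}\label{eq:barrier}
\int_{B_n}^{B_k}\frac{dr}{m(r)}=c_0\sum_{j=k}^{n-1}\eta_j.
\end{align}
Then, for every $k\le n$ and a constant $C$ depending only on $d$,
\[
\PB(|\theta_n|\ge B_n)\le\PB(|\theta_k|>B_k/2)+C\sum_{j=k}^{n-1}Q(B_j,\eta_j).
\]
\end{lemma}
\begin{proof}
Let $f(u)=F(|u|)$, where $F$ is smooth and nondecreasing, $F=0$ on $[0,1/2]$ and $F=1$ on $[1,\infty)$. Fix $j$ and write $r=B_j$, $r'=B_{j+1}$, $\eta=\eta_j$ and $Q=Q(r,\eta)$. By telescoping, it suffices to prove for all $\theta$ that
\begin{align}\label{eq:onestep}
\EB f\big((\theta-\eta G(\theta,\xi))/r'\big)\le f(\theta/r)+CQ.
\end{align}
This is trivial if $|\theta|\ge r$ or $Q>1/16$, so assume neither.

Put $s=r/r'-1$. By \eqref{eq:barrier}, and then \eqref{eq:drift} at a point of norm $r$,
\begin{align}\label{eq:s}
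\frac s{1+s}=\frac{r-r'}r\le\frac{c_0\eta\,m(r)}r\le Q^{1/2}+Q\le2Q^{1/2}\le\frac12.
\end{align}
Thus $s\le4Q^{1/2}\le1$. The argument of $f$ on the left of \eqref{eq:onestep} is $u+v$, where
\[
u=\theta/r,\qquad v=su-(1+s)\eta G(\theta,\xi)/r.
\]
We have $f(u+v)\le f(u)+\nabla f(u)\cdot v+C\Phi(|v|)$ and $\EB\Phi(|v|)\le CQ$. The gradient $\nabla f(u)$ vanishes unless $|u|\ge1/2$. In that case \eqref{eq:drift} and \eqref{eq:s} give
\[
\nabla f(u)\cdot\EB v\le F'(|u|)\big(s-(1+s)c_0\eta\,m(r)/r\big)\le0.\qedhere
\]
\end{proof}

Let $\AM^0$ be the generator of $-S$. For $\omega>0$ put
\[
\AM_{\eta,\omega}f(z)=h^{-1}\EB\big[f(z-\omega g_\eta(z))-f(z)\big],
\]
and define $\AM^0_{\eta,\omega}$ in the same way with $g_\eta(0)$ in place of $g_\eta(z)$.

\begin{lemma}\label{lem:gen}
Every sequence $\eta\to0$ has a subsequence along which $\nu_\eta$ converges. Suppose that $\nu_\eta\to\nu$, $\omega\to1$ and $f\in C_c^\infty$. Then $\AM^0_{\eta,\omega}f\to\AM^0f$ uniformly and $\AM_{\eta,\omega}f\to\AM f$ locally uniformly. The function $\AM f$ is continuous, and
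\begin{align}\label{eq:first}
\sup_{|z|\le R}|\AM f(z)-\AM^0f(z)|\le C_R\|\nabla f\|.
\end{align}
\end{lemma}
\begin{proof}
Applying \eqref{eq:Q} with $r=Ra$, $R\ge1$, gives
\begin{align}\label{eq:ui}
\sup_{|z|\le R}\int\Phi(|w|)\,\nu_\eta(z,dw)\le C_R.
\end{align}
For $\varphi\in C_c^1(\RB^d\setminus\{0\})$, the functions $z\mapsto\int\varphi\,d\nu_\eta(z,\cdot)$ are thus locally bounded. They are asymptotically equicontinuous by \eqref{eq:equi}. A diagonal argument gives a subsequence along which they converge for all $\varphi$ and $z$. By \eqref{eq:ui}, no mass escapes to infinity. This proves the first claim.

Now write
\[
\AM_{\eta,\omega}f(z)=-\omega\,b_\eta(z)\cdot\nabla f(z)+h^{-1}\EB\,\RM f(z,\omega g_\eta(z)).
\]
Since $|\RM f(z,\omega w)-\RM f(z,w)|\le C|\omega-1|\Phi(|w|)$, we may take $\omega=1$. Let $\kappa\in C_c^\infty$ equal $1$ near $0$, and split $\RM f(z,w)$ using the cutoff $\kappa(w/\varepsilon)$.

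The part $\RM f(z,w)(1-\kappa(w/\varepsilon))$ vanishes near $w=0$ and grows at most linearly. By \eqref{eq:ui}, its integral against $\nu_\eta(z,\cdot)$ converges to its integral against $\nu(z,\cdot)$.

The part $\RM f(z,w)\kappa(w/\varepsilon)$ is $C\varepsilon$-Lipschitz in $w$. By \eqref{eq:L1}, we may replace $g_\eta(z)$ by $g_\eta(0)$ in it at a cost $C_R\varepsilon$. Its contribution then tends to $\frac12\tr(\Sigma\nabla^2f(z))$ as $\eta\to0$ and then $\varepsilon\to0$. This follows from Karamata's theorem if $\alpha<2$, and from Taylor's formula and dominated convergence if $\alpha=2$.

Hence $\AM_{\eta,1}f\to\AM f$ pointwise. The same argument applies to $\AM^0_{\eta,1}f$. There it is uniform in $z$, because the Taylor bounds are uniform and the functions $\RM f(z,\cdot)$ have a common Lipschitz constant.

Finally, consider the difference
\[
E_\eta(z)=\AM_{\eta,1}f(z)-\AM^0_{\eta,1}f(z)=h^{-1}\EB\big[f(z-g_\eta(z))-f(z-g_\eta(0))\big].
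\]
By \eqref{eq:L1}, it is at most $C_R\|\nabla f\|$ in absolute value for $|z|\le R$, which gives \eqref{eq:first}. Also
\[
|E_\eta(z)-E_\eta(z')|\le\|\nabla f\|\,h^{-1}\EB|g_\eta(z)-g_\eta(z')|+\|\nabla^2f\|\,|z-z'|\,h^{-1}\EB|g_\eta(z')-g_\eta(0)|.
\]
So $E_\eta$ is asymptotically equicontinuous. The convergence is therefore locally uniform and the limit is continuous.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:const}}\label{sec:proofconst}
Lemma~\ref{lem:gen} provides the subsequence. Assume $\nu_\eta\to\nu$. For later use, we prove convergence of $X_{\lfloor\cdot/h\rfloor}$ for the slightly more general chains
\begin{align}\label{eq:chain}
X_{k+1}=X_k-\omega_kg_\eta(X_k,\xi_{k+1}),\qquad X_0\to z,
\end{align}
where the numbers $\omega_k=\omega_k(\eta)$ satisfy $\sup_k|\omega_k-1|\to0$.

\paragraph*{Step 1: A Lyapunov bound}
Let $V(z)=(1+|z|^2)^{1/2}$. For $|z|\ge1$ we have $|\RM V(z,w)|\le C|z|\Phi(|w|/|z|)$. Lemma~\ref{lem:drift} with $r=a|z|$ gives
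\[
\AM_{\eta,\omega_k}V(z)\le\frac{m(a|z|)}{m(a)}\big(-c+C|z|^{1-p}\big),\qquad1\le|z|\le1/a.
\]
On bounded sets the left side is bounded, by \eqref{eq:b} and \eqref{eq:ui}. Potter's bounds now yield
\begin{align}\label{eq:lyap}
\AM_{\eta,\omega_k}V(z)\le C-c|z|^{\gamma/2},\qquad|z|\le1/a.
\end{align}
Let $\tau_R=\min\{k:|X_k|>R\}$. By optional stopping, for $R\le1/a$,
\begin{align}\label{eq:exit}
\PB(\tau_R\le t/h)\le(V(X_0)+Ct)/R.
\end{align}

\paragraph*{Step 2: Truncated generators}
Let $P^0_t$ be the semigroup of $-S$. By nondegeneracy, $|\EB e^{iu\cdot S_1}|\le e^{-c|u|^\alpha}$. If the jumps of norm greater than one are removed, the characteristic function becomes a Schwartz function. Hence $S_1$ has a density with integrable gradient. By scaling, for bounded measurable $f$,
\begin{align}\label{eq:grad}
\|\nabla P^0_tf\|\le Ct^{-1/\alpha}\|f\|.
\end{align}
Since $\alpha>1$, we can integrate this against $e^{-\beta t}$. We obtain $\|\nabla f\|\le C\beta^{1/\alpha-1}\|(\beta-\AM^0)f\|$ for $\beta>0$ and $f$ in the domain of $\AM^0$ in $C_0(\RB^d)$.

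Let $\chi_R:\RB^d\to[0,1]$ be continuous, compactly supported and equal to $1$ on $\{|z|\le R\}$. On $C_c^\infty$ define
\[
\AM^R=(1-\chi_R)\AM^0+\chi_R\AM.
\]
This operator takes values in $C_0$ and satisfies the positive maximum principle. By \eqref{eq:first}, for large $\beta$,
\[
\|(\AM^R-\AM^0)f\|\le C_R\|\nabla f\|\le\tfrac12\|(\beta-\AM^0)f\|.
\]
The space $C_c^\infty$ is a core for $\AM^0$ \cite[Theorem 31.5]{Sato}. A Neumann series therefore shows that $\beta-\AM^R$ has dense range, and the closures of $\AM^R$ and $\AM^0$ have the same domain. By the Hille-Yosida theorem \cite[Theorem 4.2.2]{EK}, the closure of $\AM^R$ generates a positive contraction semigroup $P^R_t$ on $C_0$. By \cite[Theorem 4.4.1]{EK}, any solution of the martingale problem for $\AM^R$ is Markov with this semigroup, and hence unique in law.

Duhamel's formula $P^R_tf-P^0_tf=\int_0^tP_s^R(\AM^R-\AM^0)P^0_{t-s}f\,ds$ and \eqref{eq:grad} give
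\begin{align}\label{eq:duh}
\sup_z\|P_t^R(z,\cdot)-P_t^0(z,\cdot)\|_{\TV}\le C_Rt^{1-1/\alpha}.
\end{align}

\paragraph*{Step 3: Weak convergence}
Define a chain $X^R$ as in \eqref{eq:chain}, except that at a state $y$ it uses $g_\eta(0)$ in place of $g_\eta(y)$ with probability $1-\chi_R(y)$. It can be coupled to agree with $X$ up to time $\tau_R$.

Each increment of $X^R$ is the centered vector $-\omega_kg_\eta(0)$ plus a term whose norm has conditional mean at most $C_Rh$, by \eqref{eq:L1}. Split $g_\eta(0)$ at norm one, center both parts, and use \eqref{eq:ui} and Doob's inequality. The expected maximal displacement over $j$ steps after any stopping time is then at most $C_R(\sqrt{jh}+jh)$. By Aldous's criterion \cite{Ald}, $X^R_{\lfloor\cdot/h\rfloor}$ is tight. By Lemma~\ref{lem:gen}, its discrete generators applied to $f\in C_c^\infty$ converge uniformly to $\AM^Rf$. So it converges to the unique solution $Z^R$ of the martingale problem for $\AM^R$.

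Total variation distance is lower semicontinuous under weak convergence. By \eqref{eq:exit}, for $R'\ge R$ the laws of $Z^R$ and $Z^{R'}$ on $[0,t]$ are at distance at most $(V(z)+Ct)/R$. They therefore converge in total variation to the law of a process $Z$, locally uniformly in $z$. By \eqref{eq:exit} again, $X_{\lfloor\cdot/h\rfloor}\Rightarrow Z$.

The process $Z$ inherits from $Z^R$ the Markov property and the absence of fixed jump times, and it solves the martingale problem for $\AM$. Any other solution, stopped on leaving the open ball of radius $R$, solves the stopped problem for $\AM^R$. That problem has a unique solution \cite[Theorem 4.6.1]{EK}. This proves (a).

\paragraph*{Step 4: Stationary laws}
By \eqref{eq:duh} and Step 3, for every $K$,
\begin{align}\label{eq:short}
\lim_{t\to0}\sup_{|z|\le K}\|P_t(z,\cdot)-P^0_t(z,\cdot)\|_{\TV}=0.
\end{align}
The distance $D_t(z,z')=\|P_t(z,\cdot)-P_t(z',\cdot)\|_{\TV}$ is nonincreasing in $t$. With \eqref{eq:grad} and \eqref{eq:short}, this shows that $z\mapsto P_t(z,\cdot)$ is continuous in total variation for every $t>0$.

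Sum \eqref{eq:lyap} up to time $\min(\tau_{1/a},t/h)$ and let $\eta\to0$. This gives $\int_0^t\EB|Z_s|^{\gamma/2}ds\le C(V(z)+t)$. The time averages of the laws of $Z_s$ are thus tight, and a stationary law $\pi$ exists by the Krylov-Bogoliubov argument. If $N$ is Lebesgue null, then $\pi(N)=\int P_t(z,N)\pi(dz)\to0$ as $t\to0$, by \eqref{eq:short}. So $\pi$ is absolutely continuous.

Suppose that $\pi$ does not have full support. Then some open ball $U$ with $\pi(U)=0$ has a point $y$ of the support on its boundary. Let $e$ be the inward normal at $y$. By scaling, $P_t^0(y,U)\to\PB(-S_1\cdot e>0)$ as $t\to0$. This limit is positive because $S_1\cdot e$ is centered and nondegenerate. By \eqref{eq:short} and continuity, $P_t(\cdot,U)>0$ near $y$ for some $t$. Hence $\pi(U)>0$, a contradiction.

\paragraph*{Step 5: Convergence to equilibrium}
Let $D=\lim_{t\to\infty}D_t$ and $\Pi=P_1\otimes P_1$. The function $D$ is continuous, vanishes on the diagonal, and satisfies $D\le\Pi D$. Let $(Y_0,Y_1)$ be one step of $\Pi$ started from $\pi\otimes\pi$. The variables $D(Y_0)$ and $D(Y_1)$ have the same law. Comparing means gives $\EB[D(Y_1)|Y_0]=D(Y_0)$, and comparing second moments then gives $D(Y_1)=D(Y_0)$ a.s.

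For $\varepsilon>0$ and $E=\{D>\varepsilon\}$, it follows that $\Pi\1_E=\1_E$ almost everywhere for $\pi\otimes\pi$. The function $\Pi\1_E$ is continuous, and $\pi\otimes\pi$ has full support in the connected space $\RB^{2d}$. So $\Pi\1_E$ is identically $0$ or identically $1$. It is $0$, because $E$ misses a neighborhood of the diagonal. Thus the open set $E$ is null, hence empty, and $D=0$.

Consequently $\|P_t(z,\cdot)-\pi\|_{\TV}\le\int D_t(z,z')\pi(dz')\to0$. This proves uniqueness of $\pi$, and Dini's theorem gives local uniformity.\qed

\subsection{Proof of Theorem~\ref{thm:iff}}
By \eqref{eq:scales} and regular variation, \eqref{eq:crit} is equivalent to the following statement, for one or for every $R>0$:
\begin{align}\label{eq:crit2}
\sup_{|z|\le R}h^{-1}\PB\big(|g_\eta(z)-g_\eta(0)|>\varepsilon\big)\to0\quad\text{for every }\varepsilon>0.
\end{align}

Assume \eqref{eq:crit2}. Let $\varphi$ be bounded, Lipschitz and zero on $\{|w|\le2\delta\}$. For $\varepsilon<\delta$,
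\[
\EB|\varphi(g_\eta(z))-\varphi(g_\eta(0))|\le C\,\PB(|g_\eta(z)-g_\eta(0)|>\varepsilon)+C\varepsilon\,\PB(|g_\eta(0)|>\delta).
\]
Divide by $h$ and let $\eta\to0$, then $\varepsilon\to0$. This shows that $\nu_\eta(z,\cdot)\overset v\to\nu_0$, so $\AM=\AM^0-b\cdot\nabla$. The semimartingale $Z_t-z+\int_0^tb(Z_s)ds$ then has the characteristics of $-S$. Hence $Z$ solves \eqref{eq:sde}, and Theorem~\ref{thm:const} gives (a).

Conversely, assume (a), and let $\nu$ be any limit kernel. For every starting point, the same process solves the martingale problems for $\AM$ and for $\AM^0-b\cdot\nabla$. Both operators map $C_c^\infty$ to continuous functions, so letting $t\to0$ shows that they coincide. Test functions that vanish near $z$ give $\nu(z,\cdot)=\nu_0$. By Lemma~\ref{lem:gen}, $\nu_\eta(z,\cdot)\overset v\to\nu_0$ as $\eta\to0$.

Fix $v\in\RB^d$ and $\varepsilon>0$. Put $U=v\cdot g_\eta(0)$ and $U'=v\cdot g_\eta(v)$, so that $U\le U'$ by convexity. Let $\varphi:\RB\to\RB$ be bounded, continuous, zero on $[-\varepsilon/4,\varepsilon/4]$ and strictly increasing on either side of this interval. Then
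\[
h^{-1}\EB[\varphi(U')-\varphi(U)]\to0.
\]
The integrand is nonnegative, and it is bounded away from zero on $\{U'-U>\varepsilon,\ |U|\le K\}$. Also $h^{-1}\PB(|U|>K)\le CK^{-p}$ for large $K$, by \eqref{eq:ui}. Therefore $h^{-1}\PB(U'-U>\varepsilon)\to0$. Applying this to each summand of \eqref{eq:convex}, with $z=0$, proves \eqref{eq:crit2}.\qed

\subsection{Proof of Theorem~\ref{thm:decay}}
Write $a_n=a(\eta_n)$ and $h_n=h(\eta_n)$. By \eqref{eq:rho}, $nh_n\ge n^\delta$ for some $\delta>0$ and all large $n$.

\paragraph*{Step 1: Tightness}
Fix $R\ge1$. There is $\varepsilon\in(0,1/2]$ such that, for large $n$,
\begin{align}\label{eq:time}
\int_{a_n}^R\frac{dr}{m(r)}\le c_0\sum_{\varepsilon n\le k<n}\eta_k.
\end{align}
Indeed, if $\gamma<1$, the integral is bounded, while the sum is eventually at least $c\log(1/\varepsilon)$. If $\gamma\ge1$, the integral is $n^{o(1)}a_n/m(a_n)=n^{o(1)}\eta_n/h_n=o(n\eta_n)$, so $\varepsilon=1/2$ works.

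Choose $C_1$ such that $a(\eta_k)\le C_1a_n$ for $\varepsilon n\le k\le n$ and large $n$. Fix $M\ge C_1$, and take the barrier \eqref{eq:barrier} with $B_n=Ma_n$. Let $k_0$ be the largest index with $B_{k_0}\ge R$. By \eqref{eq:time}, it exists and $\varepsilon n\le k_0<n$ for large $n$.

For $k_0\le k<n$ we have $B_k\ge a(\eta_k)$ and $B_k-B_{k+1}\le c_0m(1)\eta_k$. Since $\eta/a(\eta)\to0$, it follows that $B_k\le2B_{k+1}$ for large $n$. In particular $B_k\le2R$ and $m(B_k)\le Cm(B_{k+1})$. By \eqref{eq:barrier},
\[
\eta_km(B_k)\le C(B_k-B_{k+1}).
\]
Now \eqref{eq:Q} gives
\[
\sum_{k=k_0}^{n-1}Q(B_k,\eta_k)\le C_Ra_n^{p-1}\sum_{k=k_0}^{n-1}\frac{B_k-B_{k+1}}{B_k^p}\le C_Ra_n^{p-1}\int_{Ma_n}^\infty\frac{dr}{r^p}\le C_RM^{1-p},
\]
where $C_R$ does not depend on $M$. By Lemma~\ref{lem:barrier},
\[
\Delta(M):=\limsup_{n\to\infty}\PB(|\theta_n|\ge Ma_n)\le\sup_k\PB(|\theta_k|>R/2)+C_RM^{1-p}.
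\]
Letting $M\to\infty$ and then $R\to\infty$ shows that $\Delta(M)\to0$.

\paragraph*{Step 2: Identification of the limit}
Work along a subsequence on which $\nu_{\eta_n}\to\nu$. Fix $t>0$ and put $k_n=n-\lfloor t/h_n\rfloor$. Then $k_n/n\to1$, so $a_{k_n}\sim a_n$. For $j\le n-k_n$, the chain $X_j=\theta_{k_n+j}/a_n$ has the form \eqref{eq:chain}, with $\eta=\eta_n$ and $\omega_j=\eta_{k_n+j}/\eta_n\to1$ uniformly.

Let $f$ be bounded and continuous. Section~\ref{sec:proofconst} allows any convergent sequence of starting points. Hence
\[
\EB\big[f(\theta_n/a_n)\,\big|\,\theta_{k_n}=a_nz\big]\to P_tf(z)
\]
locally uniformly in $z$. It follows that
\[
\limsup_n\Big|\EB f(\theta_n/a_n)-\int f\,d\pi_\nu\Big|\le\sup_{|z|\le2M}\Big|P_tf(z)-\int f\,d\pi_\nu\Big|+2\|f\|\Delta(M).
\]
Let $t\to\infty$, using Theorem~\ref{thm:const}(b), and then let $M\to\infty$.\qed

\subsection{Proof of Proposition~\ref{prop:stab}}
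In case (a), $Q(r,\eta)\le C(\eta/r)^p$. Take $B_n=R\ge1$ in Lemma~\ref{lem:barrier}. Then $B_k-B_{k+1}=c_0m(1)\eta_k$, and $B_0\to\infty$ as $n\to\infty$. Moreover,
\[
\sum_{k<n}Q(B_k,\eta_k)\le C\sup_k\eta_k^{p-1}\int_R^\infty r^{-p}dr.
\]
So $\limsup_n\PB(|\theta_n|\ge R)\le CR^{1-p}$.

In case (b), the inequality $|u+v|^p\le|u|^p+p|u|^{p-2}u\cdot v+C|v|^p$ gives
\[
\EB|\theta_{n+1}|^p\le(1-c\eta_n+C\eta_n^p)\,\EB|\theta_n|^p+C\eta_n^p.
\]
Since $\eta_n\to0$, these moments are bounded.\qed

\subsection{Proof of Theorem~\ref{thm:reg}}\label{sec:proofreg}
\paragraph*{Step 1: Convergence}
The map $G(\cdot,\xi)$ is a subgradient of the convex function $\theta\mapsto\int_0^{x\cdot\theta}\psi(u,\zeta)du$, and $\bar\psi(0)=0$. So Assumption~\ref{as:convex} holds. Take
\[
q(t)\sim\PB(|x|>t),\qquad m(r)\sim q(1/r)/r,\qquad T(r)=1/r,\qquad a(\eta)=\sqrt\eta.
\]
These satisfy \eqref{eq:scales} with $\gamma=\alpha-1<1$. By monotonicity of $\psi$,
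\begin{align}\label{eq:psi}
\EB|\psi(u,\zeta)-\psi(u',\zeta)|=|\bar\psi(u)-\bar\psi(u')|\le C\min(1,|u-u'|).
\end{align}

We have $g_\eta(z)=v\psi(v\cdot z,\zeta)$ with $v=\sqrt\eta\,x$. Let $\varphi$ be bounded, Lipschitz and zero near $0$. The function $v\mapsto\EB\varphi(v\psi(v\cdot z,\zeta))$ is bounded and zero near $0$, and it is continuous by \eqref{eq:psi}. So \eqref{eq:x} gives $\nu_\eta\to\nu$ as $\eta\to0$, where
\[
\nu(z,\cdot)=\int\PB\big(v\psi(v\cdot z,\zeta)\in\cdot\big)\,\mu(dv).
\]
The case $z=0$ verifies Assumption~\ref{as:noise}(a).

For bounded $z$, the functions $v\mapsto v\bar\psi(v\cdot z)$ are locally equicontinuous and bounded in norm by $C\min(|v|,|v|^2)$. By \eqref{eq:x} and Karamata's theorem, locally uniformly in $z$,
\[
\frac{\bar G(rz)}{m(r)}=(1+o(1))\frac{\EB[rx\,\bar\psi(rx\cdot z)]}{q(1/r)}\to b(z):=\int v\,\bar\psi(v\cdot z)\,\mu(dv).
\]
The function $b$ is continuous, and $z\cdot b(z)>0$ for $z\neq0$ because $\mu$ is not concentrated on $z^\perp$. This verifies Assumption~\ref{as:shape}.

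For $p\in(1,\alpha)$ and $|\theta|\le r\le R$, \eqref{eq:psi} and Karamata's theorem give
\[
\EB|G(\theta,\xi)-G(0,\xi)|^p\le C\,\EB\big[|x|^p\min(1,r|x|)\big]\le C_Rr^{-p}q(1/r).
\]
This is Assumption~\ref{as:mom}. Proposition~\ref{prop:stab}(a) and Theorem~\ref{thm:decay} now give convergence to $\pi=\pi_\nu$. In \eqref{eq:gen} the drift cancels the compensator of the jumps, which leaves \eqref{eq:reggen}.

\paragraph*{Step 2: The tail of $\pi$}
Let $F$ be smooth and nondecreasing, with $F=0$ on $[0,1]$, $F=1$ on $[4,\infty)$ and $F'>0$ on $(1,4)$. Put $f(z)=F(|z|/R)$ and write $\AM f=J-W$, where
\[
J(z)=\int\RM f(z,w)\,\nu(z,dw),\qquad W(z)=b(z)\cdot\nabla f(z).
\]
Since $\psi$ is bounded, for all $z$,
\[
|J(z)|\le C\int\min(|v|/R,|v|^2/R^2)\,\mu(dv)\le CR^{-\alpha}.
\]
By homogeneity, $z\cdot b(z)\asymp|z|^\alpha$, so
\[
cR^{\alpha-2}\,\1(3R/2\le|z|\le3R)\le W(z)\le CR^{\alpha-2}\,\1(|z|>R).
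\]
As $f-1\in C_c^\infty$ and $\AM f$ is bounded, stationarity gives $\int W\,d\pi=\int J\,d\pi$. Hence $\pi(3R/2\le|z|\le3R)\le CR^{2-2\alpha}$. Summing over dyadic $R$ proves the upper bound.

The variable $\psi(0,\zeta)$ is centered and nondegenerate. So for some $c>0$, each of the events $\{\psi(0,\zeta)>c\}$ and $\{\psi(0,\zeta)<-c\}$ has probability at least $c$. By monotonicity, $\PB(|\psi(u,\zeta)|>c)\ge c$ for every $u$. For $|z|\le R$ we conclude that
\[
J(z)\ge\nu(z,\{|w|\ge5R\})\ge cR^{-\alpha}.
\]
Since $\pi(|z|>R)\to0$, we get $\int J\,d\pi\ge cR^{-\alpha}$ for large $R$. Therefore $\pi(|z|>R)\ge cR^{2-2\alpha}$.\qed

\subsection{Proof of Theorem~\ref{thm:opt}}
\paragraph*{Upper bound}
We keep the functions $q$ and $m$ of Section~\ref{sec:proofreg}. Since $|G|\le C|x|$, we have $Q(r,\eta)\le Cq(r/\eta)$ whenever $r\ge\eta$.

Put $N=n/t_n$, so that $N\to\infty$ and $N\le n$ eventually. For $0\le k<n$ write $j=N+k\le2n$, so that $\eta_k=N^2/j^2$. The function $I(r)=\int_0^rdu/m(u)$ is regularly varying at $0$ with index $2-\alpha$, and $I(r)\asymp r$ for $r\ge1$. By Karamata's theorem, $I(1/t_n)\asymp N^2/n$.

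Fix $M\ge1$ and take the barrier \eqref{eq:barrier} with $B_n=M/t_n$. Then
\begin{align}\label{eq:I}
I(B_k)\ge c\,\frac{N^2}n+c_0N^2\Big(\frac1j-\frac1{N+n}\Big)\ge c\,\frac{N^2}j.
\end{align}

Suppose first that $j\le N^2$. Then \eqref{eq:I} gives $B_k\ge cN^2/j$, that is, $B_k/\eta_k\ge cj$. These indices contribute at most $C\sum_{k\ge0}q(c(N+k))=o(1)$ to $\sum_kQ(B_k,\eta_k)$. Also $B_0\ge cN\to\infty$.

Now suppose that $j>N^2$, and put $u=2n/j\ge1$. Choose $s,s_1$ with
\[
2-\frac1\alpha<s<s_1<\min\Big(2,\frac1{2-\alpha}\Big).
\]
This is possible because $\alpha-(2\alpha-1)(2-\alpha)=2(\alpha-1)^2>0$. By \eqref{eq:I}, $I(\min(B_k,1))\ge cu\,I(1/t_n)$. Potter's bounds then give $t_nB_k\ge cu^{s_1}$. We also have $t_nB_k\ge M$, so $t_nB_k\ge cM^\delta u^s$ with $\delta=1-s/s_1$. Since $\eta_k=u^2/(4t_n^2)$,
\[
B_k/\eta_k\ge cM^\delta\,t_nu^{s-2},\qquad\text{and}\qquad t_nu^{s-2}\ge t_n/u\ge N/2\to\infty.
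\]
Choose $\beta$ with $\alpha(2-s)<\beta<1$. Potter's bounds give
\[
Q(B_k,\eta_k)\le CM^{-\delta}q(t_n)u^\beta\le CM^{-\delta}n^{-1}(2n/j)^\beta.
\]
The sum of these terms is at most $CM^{-\delta}$. By Lemma~\ref{lem:barrier},
\[
\PB(t_n|\theta_n|\ge M)\le\1(|\theta_0|>cN)+CM^{-\delta}+o(1),
\]
which proves (a).

\paragraph*{Lower bound}
We use Le Cam's two-point method. Finite Fisher information implies that the squared Hellinger distance between the laws of $\zeta$ and $\zeta+u$ is at most $C\min(1,u^2)$. Compare the parameters $0$ and $2\delta e/t_n$, where $|e|=1$. For large $n$, the squared Hellinger distance between the two laws of the sample is at most
\[
Cn\,\EB\min(1,\delta^2|x|^2/t_n^2)\le Cn\,q(t_n/\delta)\le C\delta^\alpha.
\]
For small $\delta$, their total variation distance is therefore at most $1/2$. The open balls of radius $\delta/t_n$ around the two parameters are disjoint. So under one of the two laws, $\hat\theta_n$ misses the correct ball with probability at least $1/4$.\qed

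\subsection{Proof of Theorem~\ref{thm:log}}\label{sec:prooflog}
Fix $p\in(1,\alpha)$. Condition (a) of Proposition~\ref{prop:stab} holds if $\lambda=0$, and condition (b) holds if $\lambda>0$.

If $\theta^\circ=0$, then $\theta^*=0$ and $y$ is a fair coin independent of $x$. For $\lambda=0$, Assumption~\ref{as:reg} holds. A ridge term changes none of the limits in Section~\ref{sec:proofreg}. It adds $O(r)=o(m(r))$ to the mean gradient, $O(r^p)=o(r^{-p}q(1/r))$ to the moment bound, and $\lambda\eta z=o(h)$ to $g_\eta(z)$. This proves (a).

Let $\theta^\circ\ne0$. Then $\theta^\circ\cdot\bar G(0)<0$, so $\theta^*\ne0$. Given $|x|$, the direction of $x$ has a density bounded above and below by positive constants. The same is then true of the angular part of $\mu$, and
\begin{align}\label{eq:margin}
\EB\big[e^{-|x\cdot v|}\,\big|\,|x|\big]\le\frac C{1+|x||v|},\qquad v\in\RB^d.
\end{align}
We have $\sigma'(u)\le e^{-|u|}$ and $\EB|x|<\infty$. Conditioning on $|x|$ and using dominated convergence, we see that $\EB[\sigma'(x\cdot\theta)xx^\top]$ is finite and continuous for $\theta\ne0$. It is also positive definite. So Assumption~\ref{as:shape} holds with $m(r)=r$ and $b(z)=Hz$.

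Integrating \eqref{eq:margin} along the segment from $\theta^*$ to $\theta$ gives, for small $r$ and $|\theta-\theta^*|\le r$,
\[
\EB|G(\theta,\xi)-G(\theta^*,\xi)|^p\le C\,\EB\big[|x|^p|\sigma(x\cdot\theta)-\sigma(x\cdot\theta^*)|\big]+Cr^p\le Cr.
\]
Since $T(r)\to\infty$, this yields both Assumption~\ref{as:mom} and \eqref{eq:crit}, whichever case of Assumption~\ref{as:noise} applies.

To determine that case, put $s(x)=\1(x\cdot\theta^*>0)-\1(x\cdot\theta^\circ>0)$. Then
\[
\EB\big[(\sigma(x\cdot\theta^*)-y-s(x))^2\,\big|\,x\big]\le2e^{-|x\cdot\theta^*|}+2e^{-|x\cdot\theta^\circ|}.
\]
By \eqref{eq:margin}, the vector $G(\theta^*,\xi)-x\,s(x)$ has finite variance.

In case (b), $s=0$. So $\Sigma$ is finite, and it dominates the positive definite matrix $\EB[\sigma'(x\cdot\theta^\circ)xx^\top]$. Thus Assumption~\ref{as:noise}(b) holds.

In case (c), $s$ is homogeneous of degree zero, $\mu$-a.e.\ continuous, and nonzero on a nonempty open cone. Hence $x\,s(x)$ is regularly varying with the stated measure, which is not concentrated on a proper subspace. Adding a vector of finite variance does not change that measure. Thus Assumption~\ref{as:noise}(a) holds.

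In both cases, Theorems~\ref{thm:iff} and~\ref{thm:decay} identify the limit as the stationary law of \eqref{eq:ou}.\qed

\section{Conclusion}\label{sec:con}
For convex losses, the tail of the gradient does not by itself determine the asymptotics of SGD. The rate also depends on the shape of the optimum, and the limit law depends on how large gradients vary with the parameter. Additive L\'evy noise is the correct model exactly under \eqref{eq:crit}. Robust regression with heavy-tailed inputs lies outside the stable regime. There the error has order $\sqrt\eta$, and suitable step sizes attain the minimax rate.

Our assumptions use one scale for all directions. They exclude designs that mix heavy and light coordinates, such as an intercept, where several time scales interact. We have also not treated equality in the second condition of \eqref{eq:rho}, Polyak-Ruppert averaging, or estimation of the quantiles of $\pi$.

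\end{document}
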